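# Shannon's Inequalities Decide Whether Subspace Clusterings Can Be Compared Like Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Patrikainen and Meilă defined a confusion matrix for two arbitrarily oriented subspace clusterings. We determine when the laws of information theory remain valid for these matrices, for clusterings whose clusters are disjoint and cover the data. Call a family of confusion matrices *classical* if ordinary clusterings of one weighted set could have produced it. A *splitting* of a clustering is obtained by replicating the data points and dividing each cluster among the replicas.

We prove that a family is classical if and only if every finite collection of its splittings satisfies the Shannon-type inequalities. No non-Shannon inequality is needed, but the collection may have to contain many splittings of each clustering. The theorem holds for every finite marginal problem, including all finite Bell and contextuality scenarios. For three clusterings, one splitting of each and the triangle inequality for the Variation of Information suffice. We also show that this triangle inequality can fail by $2\log K-\Theta(\log\log K)$ bits, and by no more, when one endpoint has at most $K$ clusters and the other two clusterings are unrestricted.

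**Keywords:** Subspace clustering, Variation of information, Marginal problem, Polymatroid, Entropic Bell inequality, Cluster validation

## 1 Introduction

### 1.1 Subspace Clustering

A subspace cluster consists of a set of data points and a subspace of the feature space in which those points are similar. Patrikainen and Meilă [15] gave the first framework for comparing two collections of such clusters. They measure the overlap of two clusters by the number of shared points times the sum of the squared cosines of the principal angles between the subspaces. This yields a confusion matrix, to which the usual criteria can be applied. One of their motivations is that the overlap can be read as a probability, as the Variation of Information (VI) [14] requires.

### 1.2 Comparing More Than Two Subspace Clusterings

Cluster validation, consensus clustering and meta-clustering combine many pairwise comparisons. For ordinary clusterings this is safe, because all the confusion matrices are marginals of one joint distribution of labels. The triangle inequality for VI is one consequence.

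Subspace clusterings need not have such a joint distribution. In [15], VI violates the triangle inequality because the uncovered part of the data is padded with singleton clusters. With arbitrarily oriented subspaces it can fail even when nothing is uncovered (Section 3.2). We ask for which families entropy behaves as it does for partitions, and how large the failure can be otherwise.

### 1.3 Entropy and the Marginal Problem

Deciding whether given distributions are marginals of a single distribution is the *marginal problem*. Its entropic side has been studied mainly in quantum theory. Braunstein and Caves [4] and Schumacher [17] showed that quantum measurements violate polygon inequalities for conditional entropy and information distance. Fritz and Chaves [7] turned this into a general test: check by linear programming whether the observed entropies extend to a polymatroid. The test is a relaxation in two ways. Entropies forget most of a distribution, and not every polymatroid is a limit of entropy functions [20].

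Chaves [5] proved that the test nevertheless becomes exact for *cycles with two outcomes per variable*, if the variables may first be processed with shared randomness. He asked how this extends to more outcomes and more parties, and in particular whether the Braunstein–Caves inequality characterizes cycles with any number of outcomes. Vilasini and Colbeck [19] gave evidence that it does not for the 4-cycle with three outcomes, and suggested that entropic inequalities are insufficient in general.

### 1.4 Contributions of the Article

Our main result, Theorem 3, is that the polymatroid test is exact for *every* finite marginal problem, provided that it is applied to all finite families of splittings. A splitting records one variable together with a function of that variable and of shared randomness. There is no restriction on the number of outcomes or on which sets of variables are observed together. Several splittings of the same variable are allowed, so the theorem does not contradict the specific conjecture of [19], which has one output for each setting.

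The proof builds a modular lattice from a hypothetical polymatroid, using the secret sharing scheme of Benaloh and Leichter [1]. If this lattice were not distributive, entropy would satisfy Ingleton's inequality, which it does not [13]. This step uses an idea of Bérczi et al. [2], who, following Las Vergnas [12], showed that a tensor product with the matroid $U_{2,3}$ forces Ingleton's inequality. The work lies in producing such a tensor product from Shannon's inequalities alone.

For three clusterings we prove two further results.

- The triangle inequality for VI, applied to splittings, is an exact test by itself (Theorem 1). This answers the question of [5] for the 3-cycle, when the processing may enlarge the set of outcomes.
- For disjoint clusterings that cover the data, we determine the largest violation of this inequality in terms of the number of clusters at one endpoint, including the order of the second term (Theorem 2).

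### 1.5 Structure of the Article

Section 2 recalls the facts about ordinary clusterings. Section 3 treats three subspace clusterings. Section 4 treats arbitrary families and general marginal problems. Section 5 lists open questions. The proofs of the theorems are in the Appendices.

## 2 Comparing Ordinary Clusterings

An ordinary clustering is a partition of a finite set of points, which may carry weights summing to one. The label of a random point is a random variable, and

$$\mathrm{VI}(\mathcal C,\mathcal C')=H(\mathcal C\mid\mathcal C')+H(\mathcal C'\mid\mathcal C).$$

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$.

A *polymatroid* is a monotone submodular function $h$ on the finite subsets of a ground set, with $h(\emptyset)=0$. Joint entropy is a polymatroid. A linear inequality is *Shannon-type* if every polymatroid satisfies it. Commas denote unions, and we write

$$h(S\mid T)=h(S,T)-h(T),\qquad I_h(S;T\mid U)=h(S\mid U)-h(S\mid T,U).$$

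The quantity $I_h$ is nonnegative, is monotone in $S$ and in $T$, and obeys the chain rule.

We say that $T$ *spans* $S$ if $h(S\mid T)=0$. Two sets that span each other are *equivalent*, and may replace each other in any formula. If $T$ and $T'$ both span $S$, then

$$h(S)\le I_h(T,S\,;T',S)=h(T)+h(T')-h(T,T'). \tag{1}$$

## 3 Comparing Three Subspace Clusterings

### 3.1 Confusion Matrices and Splittings

The data matrix has $m$ rows and $p$ columns. A cluster is a pair $(R,W)$, where $R\subseteq[m]$ and $W$ is a subspace of $\mathbb R^p$. Let $P$ be the orthogonal projection of $\mathbb R^m\otimes\mathbb R^p$ onto $\mathbb R^R\otimes W$. The intersection size defined in [15] is then

$$|R\cap R'|\sum_l\cos^2\theta_l=\operatorname{tr}(PP'),$$

where the $\theta_l$ are the principal angles between $W$ and $W'$.

Throughout, a subspace clustering with projections $P_1,\dots,P_K$ is assumed to be *disjoint* ($P_iP_j=0$ for $i\ne j$) and to *cover the data* ($\sum_iP_i=I$). Disjointness is also assumed in [15] for arbitrarily oriented clusters. Covering can be arranged by adding, for each row, the orthogonal complement of its subspaces as one more cluster.

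For clusterings $\mathcal S_a$ and $\mathcal S_b$ with projections $P_i$ and $Q_j$, the normalized confusion matrix

$$\mu_{ab}(i,j)=\frac{\operatorname{tr}(P_iQ_j)}{mp}$$

is a probability distribution for a pair of labels $(x_a,x_b)$. The distribution of $x_a$ does not depend on $b$. Entropies and VI are computed from $\mu_{ab}$.

**Classical.** A family of confusion matrices is *classical* if they are all marginals of one joint distribution of the labels. Equivalently, they are the confusion matrices of ordinary clusterings of one weighted set.

**Splitting.** Let $\Omega$ be a finite set, and replace each row $r$ by replicas $(\omega,r)$, $\omega\in\Omega$. Let $f$ be a function on $\Omega\times[K_a]$, where $K_a$ is the number of clusters of $\mathcal S_a$. The *splitting* of $\mathcal S_a$ by $f$ replaces each cluster $(R_i,W_i)$ by the nonempty clusters among

$$\big(\{(\omega,r): r\in R_i,\ f(\omega,i)=\ell\},\ W_i\big),$$

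one for each value $\ell$. We call $\mathcal S_a$ its *parent*.

The subspaces are unchanged. The confusion matrix of two splittings over the same $\Omega$ is the joint distribution of

$$(x_a,f(\omega,x_a))\quad\text{and}\quad(x_b,f'(\omega,x_b)), \tag{2}$$

where $\omega$ is uniform and independent of $(x_a,x_b)$. Hence splittings of a classical family are classical.

### 3.2 Example of a Non-Classical Family

Take $m=1$ and $p=2$. Let $\mathcal S_1,\mathcal S_2,\mathcal S_3$ consist of the two coordinate axes rotated by $0^\circ$, $15^\circ$ and $30^\circ$. Then

$$\mathrm{VI}(\mathcal S_1,\mathcal S_2)=\mathrm{VI}(\mathcal S_2,\mathcal S_3)\approx0.71,\qquad \mathrm{VI}(\mathcal S_1,\mathcal S_3)\approx1.62.$$

This is the effect found in [4, 17]. It needs at least two clusterings that are not axis-aligned. Otherwise the normalized trace of the product of one projection from each clustering is a joint distribution.

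### 3.3 The Triangle Inequality

Since $\mathrm{VI}(\mathcal S,\mathcal S')=2H(\mathcal S'\mid\mathcal S)+H(\mathcal S)-H(\mathcal S')$, the violation of the triangle inequality is

$$\begin{aligned}\Delta(\mathcal S_1,\mathcal S_2,\mathcal S_3)&=\mathrm{VI}(\mathcal S_1,\mathcal S_3)-\mathrm{VI}(\mathcal S_1,\mathcal S_2)-\mathrm{VI}(\mathcal S_2,\mathcal S_3)\\&=2\big[H(\mathcal S_3\mid\mathcal S_1)-H(\mathcal S_2\mid\mathcal S_1)-H(\mathcal S_3\mid\mathcal S_2)\big].\end{aligned} \tag{3}$$

**Theorem 1.** *(The triangle inequality is an exact test.) The confusion matrices of $\mathcal S_1,\mathcal S_2,\mathcal S_3$ are classical if and only if $\Delta(\tilde{\mathcal S}_1,\tilde{\mathcal S}_2,\tilde{\mathcal S}_3)\le0$ for all splittings $\tilde{\mathcal S}_a$ of $\mathcal S_a$ over a common set $\Omega$. With splittings defined by (2), the same holds for any three distributions $\mu_{12},\mu_{23},\mu_{13}$ on finite sets whose one-variable marginals agree.*

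If $\mathcal S_3$ has at most $K$ clusters, then (3) gives $\Delta\le2\log K$. This trivial bound is nearly attained.

**Theorem 2.** *(Size of the violation.) There is an absolute constant $c_0$ such that the following holds for all sufficiently large $K$. Consider triples of subspace clusterings in which $\mathcal S_3$ has at most $K$ clusters, with no restriction on $m$, $p$, or the numbers of clusters of $\mathcal S_1$ and $\mathcal S_2$. Put $\eta=H(\mathcal S_2\mid\mathcal S_1)+H(\mathcal S_3\mid\mathcal S_2)$.*

*(a) Every such triple satisfies*
$$H(\mathcal S_3\mid\mathcal S_1)\le c_0\,\frac{\log K}{\log\log K}\,\eta+2.$$

*(b) Some such triple has $\eta\le c_0\log\log K$ and $H(\mathcal S_3\mid\mathcal S_1)\ge\log K-c_0\log\log K$.*

*Consequently the supremum of $\Delta$ over these triples is $2\log K-\Theta(\log\log K)$.*

In (b), $\mathcal S_1$ nearly determines $\mathcal S_2$, and $\mathcal S_2$ nearly determines $\mathcal S_3$. Yet $\mathcal S_1$ carries a vanishing fraction of the information in $\mathcal S_3$. Part (b) also shows that the factor in (a) has the best possible order. For ordinary clusterings the factor is 1.

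The matrices $\mu_{ab}$ are the statistics of projective measurements on a maximally entangled state. Let one party measure $\mathcal S_3$ or $\mathcal S_2$, and the other $\mathcal S_2$ or $\mathcal S_1$. Then (b) violates the Braunstein–Caves inequality by $\log K-O(\log\log K)$.

## 4 Comparing Any Number of Clusterings

### 4.1 Comparison Schemes

Often only some comparisons are made. External validation, for instance, compares outputs only with reference clusterings. We therefore use the general setting of [7].

A *comparison scheme* consists of the following data.

- A finite set $V$, and a label set $[K_a]$ for each $a\in V$.
- A family of subsets of $V$, called *contexts*, that covers $V$ and is closed under taking subsets.
- For each context $C$, a distribution $\mu_C$ of $x_C=(x_a)_{a\in C}$, such that $\mu_{C'}$ is the marginal of $\mu_C$ whenever $C'\subseteq C$.

For subspace clusterings, the nonempty contexts are the singletons and the compared pairs. In a Bell experiment, a context contains at most one setting of each party. The scheme is *classical* if all the $\mu_C$ are marginals of one distribution.

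A splitting with parent $a$ is a variable $(x_a,f(\omega,x_a))$ as in (2). A set of splittings over a common $\Omega$ is *observable* if its parents form a context. Its joint entropy is then defined.

A finite family of splittings *passes the Shannon test* if some polymatroid on the family agrees with entropy on all observable subsets. By linear programming duality, this says that the family satisfies every Shannon-type inequality in which only observable sets occur.

### 4.2 Exactness of the Shannon Test

**Theorem 3.** *(Shannon's inequalities are an exact test.) A comparison scheme is classical if and only if, for every finite set $\Omega$, every finite family of splittings over $\Omega$ passes the Shannon test.*

For clusterings, the violated inequality can be written in terms of quantities that are normally reported.

**Corollary 1.** *If a scheme with contexts of size at most two is not classical, then some finite family of its splittings violates a Shannon-type inequality involving only entropies of single splittings and VI distances of observable pairs.*

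*Proof.* Take a family that fails the test. Add the common refinement of every set of members with the same parent, which is again a splitting. The enlarged family still fails.

Suppose that a polymatroid $h$ agrees with entropy on singletons and observable pairs. Let $Y$ be the common refinement of $Y'$ and $Y''$. Then $Y$ spans both, and $h(Y',Y'')=h(Y)$. So $\{Y',Y''\}$ is equivalent to $\{Y\}$. Repeating this replacement reduces every observable set to at most two elements. Thus $h$ agrees with entropy on all observable sets, a contradiction. Linear programming duality gives the inequality, and $2H(Y,Y')=\mathrm{VI}(Y,Y')+H(Y)+H(Y')$ puts it in the stated form. □

Inequalities in a bounded number of clusterings cannot replace the whole test.

**Corollary 2.** *For every $t$ there is a finite family of subspace clusterings such that any $t$ members have classical confusion matrices, while the entropies and VI distances of the whole family violate a Shannon-type inequality.*

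*Proof.* Take an odd $k>\max(t,2)$ and unit vectors $u_1,\dots,u_k\in\mathbb R^k$ with pairwise inner products $-1/(k-1)$. Following Tsirelson [18], let $\Gamma_1,\dots,\Gamma_k$ be anticommuting real symmetric involutions. With $m=1$, let $\mathcal S_a$ consist of the two eigenspaces of $\sum_lu_a(l)\Gamma_l$, labelled $\pm1$. The labels are unbiased and have pairwise correlations $-1/(k-1)$.

A joint distribution would have $\mathbb E(\sum_ax_a)^2=0$, which is impossible for odd $k$. On the other hand, a uniformly random balanced vector of $k-1$ signs has correlations $-1/(k-2)$. Mixing it with independent signs shows that any $k-1$ of the clusterings are classical. Now apply Corollary 1. Any $t$ of the resulting splittings have at most $k-1$ parents. □

## 5 Conclusion

For disjoint subspace clusterings that cover the data, Shannon's inequalities survive splitting exactly when the confusion matrices could have come from partitions. For three clusterings, the triangle inequality for VI already draws this boundary. Beyond it, approximate refinement can fail to be transitive almost completely.

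Three questions remain open here.

1. The proof of Theorem 3 uses compactness and gives no bound on the number or size of the splittings. How many are needed?
2. For cycles of length at least four, does the polygon inequality suffice with one splitting of each variable? This is the remaining part of the question in [5].
3. Is $\mathrm{VI}(\mathcal S_1,\mathcal S_3)$ bounded by a constant multiple of $\mathrm{VI}(\mathcal S_1,\mathcal S_2)+\mathrm{VI}(\mathcal S_2,\mathcal S_3)$? Theorem 2(b) does not decide this, because it does not control the reverse conditional entropies.

## Appendix 1: Proof for Theorem 1

We show that every linear inequality for three confusion matrices can be simulated by conditional entropies. The indices $i,j,k$ denote labels of $\mathcal S_1,\mathcal S_2,\mathcal S_3$. The expectation of an array is taken under the corresponding confusion matrix.

**Proposition 1.** *Let $\alpha,\beta,\gamma$ be arrays with entries in $\{0,1,\dots,D\}$ such that $\gamma(i,k)\le\alpha(i,j)+\beta(j,k)$ for all $i,j,k$. Then there are splittings with*

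$$\begin{aligned}H(\tilde{\mathcal S}_2\mid\tilde{\mathcal S}_1)&\le H(\mathcal S_2\mid\mathcal S_1)+\mathbb E\alpha,\\ H(\tilde{\mathcal S}_3\mid\tilde{\mathcal S}_2)&= H(\mathcal S_3\mid\mathcal S_2)+\mathbb E\beta,\\ H(\tilde{\mathcal S}_3\mid\tilde{\mathcal S}_1)&= H(\mathcal S_3\mid\mathcal S_1)+\mathbb E\gamma,\end{aligned}$$

*and $\tilde{\mathcal S}_3$ has $2^DK_3$ clusters.*

*Proof.* (Proposition 1) Consider the group $(\mathbb Z/2^D)^{K_3}$ with standard generators $e_k$. Let $\lambda_i$ be the homomorphism to $\mathbb Z/2^D$ with $\lambda_i(e_k)=2^{D-\gamma(i,k)}$. Define subgroups

$$A_i=\ker\lambda_i,\qquad B_j=\big\langle 2^{\beta(j,k)}e_k: k\in[K_3]\big\rangle,\qquad C_k=\langle e_k\rangle .$$

Let $\Omega$ be the set of characters of the group. Split the clusters $i$, $j$ and $k$ according to the restrictions of $\omega$ to $A_i$, $B_j$ and $C_k$, respectively.

The restriction of a uniform character to a subgroup $A$ is uniform on $|A|$ values. The restrictions to $A$ and $B$ together carry the same information as the restriction to $A+B$. Hence the restriction to $B$, given the restriction to $A$, has entropy $\log[B:A\cap B]$. By the chain rule, each conditional entropy increases by the expected value of such a logarithm.

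We have $[C_k:C_k\cap B_j]=2^{\beta(j,k)}$ and $[C_k:C_k\cap A_i]=|\lambda_i(C_k)|=2^{\gamma(i,k)}$. The subgroups of $\mathbb Z/2^D$ form a chain, so

$$[B_j:B_j\cap A_i]=|\lambda_i(B_j)|=\max_k2^{\max(\gamma(i,k)-\beta(j,k),\,0)}\le2^{\alpha(i,j)}.\qquad\square$$

*Proof.* (Theorem 1) Splittings of a classical triple are classical, and therefore satisfy the triangle inequality.

The classical triples of matrices form a polytope whose vertices correspond to the label triples $(i,j,k)$. A non-classical triple is strictly separated from this polytope by an affine function with integer coefficients. Each matrix sums to one, so the constant term can be absorbed. We obtain integer arrays with $\gamma(i,k)\le\alpha(i,j)+\beta(j,k)$ for all $i,j,k$, and $\mathbb E\gamma>\mathbb E\alpha+\mathbb E\beta$.

Add a large integer to $\alpha$ and to $\beta$, and twice that integer to $\gamma$, to make all entries nonnegative. Apply Proposition 1 to $L\alpha,L\beta,L\gamma$. By (3), the resulting splittings have

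$$\Delta(\tilde{\mathcal S}_1,\tilde{\mathcal S}_2,\tilde{\mathcal S}_3)\ge\Delta(\mathcal S_1,\mathcal S_2,\mathcal S_3)+2L(\mathbb E\gamma-\mathbb E\alpha-\mathbb E\beta),$$

which is positive for a large integer $L$. □

## Appendix 2: Proof for Theorem 2

*Proof.* (Theorem 2) Put $L=\log K$.

**Part (a).** Let $P_i,Q_j,R_k$ be the projections of the three clusterings, and put $\|X\|^2=\operatorname{tr}(X^TX)/(mp)$. Then $\mu_{12}(i,j)=\|Q_jP_i\|^2$, and similarly for the other pairs. For $t,s\ge1$ define

$$J(i)=\{j:\mu_{12}(j\mid i)>2^{-t}\},\qquad N(j)=\{k:\mu_{23}(k\mid j)>2^{-s}\},\qquad M_{t,s}(i)=\bigcup_{j\in J(i)}N(j).$$

Then $|J(i)|<2^t$, $|M_{t,s}(i)|<2^{t+s}$ and $|M_{1,1}(i)|\le1$. By Markov's inequality, the event $j\notin J(i)$ has probability at most $\eta/t$, and the event $k\notin N(j)$ has probability at most $\eta/s$.

Put $E_i=\sum_{k\notin M_{t,s}(i)}R_k$ and $F_j=\sum_{k\notin N(j)}R_k$. For $j\in J(i)$ we have $E_i=E_iF_j$. Therefore

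$$E_iP_i=E_i\sum_{j\notin J(i)}Q_jP_i+E_i\sum_{j\in J(i)}F_jQ_jP_i .$$

The $Q_j$ have orthogonal ranges, so the Cauchy–Schwarz inequality gives

$$\|E_iP_i\|^2\le2\sum_{j\notin J(i)}\|Q_jP_i\|^2+2^{t+1}\sum_j\|F_jQ_jP_i\|^2 .$$

Sum over $i$ and use $\sum_i\|XP_i\|^2=\|X\|^2$. The probability $\delta(t,s)$ that $k\notin M_{t,s}(i)$ under $\mu_{13}$ satisfies

$$\delta(t,s)\le\frac{2\eta}{t}+\frac{2^{t+1}\eta}{s}.$$

In particular $\delta(1,1)\le6\eta$. For $t=\frac12\log L$ and $s=L/\log L$, we get $\delta(t,s)=O(\eta/\log L)$.

Condition on which of three cases holds: $k\in M_{1,1}(i)$, or $k\in M_{t,s}(i)\setminus M_{1,1}(i)$, or neither. This gives

$$H(\mathcal S_3\mid\mathcal S_1)\le\log3+\delta(1,1)(t+s)+\delta(t,s)L\le2+O(\eta L/\log L).$$

**Part (b).** Let $n=\lceil200\ln L\rceil$ and $D=\lfloor L\rfloor-n$. Take $m=1$ and $\mathbb R^p=(\mathbb R^2)^{\otimes n}$. Rotate the standard basis of $\mathbb R^2$ by $0^\circ$, $30^\circ$ and $60^\circ$. The $n$th tensor powers of these bases give three clusterings into lines, with labels in $\{0,1\}^n$.

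Under $\mu_{12}$ and $\mu_{23}$, the Hamming distance $d$ between the two labels is binomial with parameters $n$ and $1/4$. Under $\mu_{13}$ the parameters are $n$ and $3/4$. Put

$$\alpha=D\cdot\mathbf 1[d(i,j)>0.3n],\qquad\beta=D\cdot\mathbf 1[d(j,k)>0.3n],\qquad\gamma=D\cdot\mathbf 1[d(i,k)>0.6n].$$

The triangle inequality for $d$ gives $\gamma\le\alpha+\beta$. Hoeffding's inequality [9] gives $\mathbb E\alpha,\mathbb E\beta\le De^{-n/200}\le1$ and $\mathbb E\gamma\ge D-1$.

The splittings of Proposition 1 therefore have $\eta\le2n+2$ and $H(\tilde{\mathcal S}_3\mid\tilde{\mathcal S}_1)\ge L-n-2$. The clustering $\tilde{\mathcal S}_3$ has $2^{n+D}\le K$ clusters.

**The supremum of $\Delta$.** The lower bound follows from (b) and (3). If $\eta\ge(\log L)/(2c_0)$, then (3) gives $\Delta\le2L-(\log L)/c_0$. Otherwise (a) gives $\Delta\le L+4$. □

## Appendix 3: Proof for Theorem 3

If the scheme is classical, all splittings over $\Omega$ have a joint distribution. Their joint entropy is the required polymatroid.

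For the converse, assume that every finite family of splittings passes the Shannon test. Call $a,b\in V$ adjacent if $\{a,b\}$ is a context. We may assume that this graph is connected, since joint distributions for its components can be multiplied.

### A3.1 A Symmetric Polymatroid

Let $Z=(z_1,z_2,\dots)$ be independent fair bits, called *coordinates*. Write $Z_J=(z_j)_{j\in J}$.

A *derived variable at $a$* is a function $f(Z,x_a)$ that takes nonnegative integer values and depends on finitely many coordinates. Let $\mathcal E$ be the disjoint union over $a\in V$ of these countable sets. For a finite set $S\subseteq\mathcal E$ whose parents lie in a context $C$, put

$$h_0(S)=H(S\mid x_C),$$

where $x_C$ has distribution $\mu_C$ and is independent of $Z$. The value does not depend on the choice of $C$. We again call such sets observable.

By a *change of coordinates* we mean an arbitrary permutation of $\{0,1\}^N$, for some $N$, applied to $Z_{[N]}$. It acts on $\mathcal E$ and preserves $h_0$.

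**Proposition 2.** *There is a polymatroid $h$ on $\mathcal E$ that agrees with $h_0$ on observable sets and is invariant under all changes of coordinates.*

*Proof.* Let $\mathcal E_N$ be the finite set of derived variables that depend only on the first $N$ coordinates and have values at most $N$. Take $\Omega=(\{0,1\}^N)^L$. To each $f\in\mathcal E_N$ at $a$, associate the splitting

$$\big(x_a,f(\omega_1,x_a),\dots,f(\omega_L,x_a)\big).$$

For an observable $S$, these splittings have joint entropy $Lh_0(S)+O(1)$ as $L\to\infty$. Divide the polymatroid given by the Shannon test by $L$. Its values are bounded by subadditivity, so a subsequence converges to a polymatroid on $\mathcal E_N$ that extends $h_0$. Average this limit over the permutations of $\{0,1\}^N$. Finally, let $N\to\infty$ along a diagonal subsequence. □

A *public variable* is a function of finitely many coordinates alone. It has a copy at every $a$. Copies at adjacent vertices are equivalent, so by connectedness all copies are equivalent, and we identify them. On public variables, $h$ is ordinary entropy. We use two rules.

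**(R1)** Suppose that $s$ and all elements of $T$ are derived variables at the same $a$, or are public. If $s$ is a function of $T$ and $x_a$, then $T$ spans $s$. This holds because $h=h_0$ on these sets.

**(R2)** If $S$ and $T$ depend on disjoint sets of coordinates $J$ and $J'$, then $h(S,T)=h(S)+h(T)$. Indeed, by (R1), $Z_J$ spans $S$ and $Z_{J'}$ spans $T$. Hence $I_h(S;T)\le I_h(Z_J;Z_{J'})=0$.

### A3.2 Sharing a Bit According to a Formula

A *term* is a formula built with $\vee$ and $\wedge$ from atoms $e_{a,i}$, which stand for the statements $x_a=i$. Its atoms need not lie in one context. A *public bit* is a public variable with values in $\{0,1\}$, not necessarily fair. Bits are added modulo 2.

Following [1], define the set $\varphi[g]\subseteq\mathcal E$ of *shares* of a public bit $g$ recursively:

$$e_{a,i}[g]=\{g\cdot\mathbf 1[x_a=i]\},\qquad(\varphi\vee\psi)[g]=\varphi[g]\cup\psi[g],\qquad(\varphi\wedge\psi)[g]=\varphi[u]\cup\psi[g+u].$$

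Here $u$ is a new coordinate, called a *pad*. Each occurrence of $\wedge$ uses its own pad. We write $\varphi[g;w]$ to display the vector $w$ of pads. Every share is an indicator $\mathbf 1[x_a=i]$ times a linear function of $g$ and $w$. Applying (R1) share by share, we find that

$$\varphi[g;w]\cup\varphi[g';w']\quad\text{is equivalent to}\quad\varphi[g;w]\cup\varphi[g+g';w+w']. \tag{4}$$

An *item* is a pair $(\varphi,g)$ of a term and a public bit. Let $\Lambda$ be a finite list of items $(\varphi_t,g_t)$. Choose a finite set $J$ containing all coordinates on which the $g_t$ depend. Form $S_\Lambda=\bigcup_t\varphi_t[g_t]$, with distinct pads outside $J$, and define

$$r(\Lambda)=I_h(Z_J;S_\Lambda),\qquad v(\varphi)=r\big((\varphi,z_1)\big).$$

**Proposition 3.** *The value $r(\Lambda)$ depends only on the set of items in $\Lambda$, and $r$ is a polymatroid on items. It has the following properties, in which spanning refers to $r$.*

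1. *$r(\Lambda)$ depends only on the terms and on the joint distribution of the $g_t$. It is additive over sets of items that depend on disjoint coordinates, and $r(\Lambda)\le H((g_t)_t)$.*
2. *The items $(\varphi,g)$ and $(\varphi,g')$ together span $(\varphi,g+g')$.*
3. *The item $(\varphi\vee\psi,g)$ is equivalent to $\{(\varphi,g),(\psi,g)\}$.*
4. *Each of $(\varphi,g)$ and $(\psi,g)$ spans $(\varphi\wedge\psi,g)$.*
5. *$v(\varphi\wedge\psi)+v(\varphi\vee\psi)=v(\varphi)+v(\psi)$.*

*Proof.* Given $Z_J$, or given only the $g_t$, the set $\varphi_t[g_t]$ is equivalent to $\varphi_t[0]$ by (R1). Hence (R2) gives

$$r(\Lambda)=h(S_\Lambda)-\sum_th(\varphi_t[0])=I_h\big((g_t)_t;S_\Lambda\big). \tag{5}$$

So $r$ does not depend on $J$. By the invariance of $h$, it does not depend on the choice of pads. As a function of sublists, it is monotone by its definition and submodular by (5).

*Property 1.* Two tuples of functions on $\{0,1\}^N$ with the same distribution differ by a permutation of $\{0,1\}^N$. We may take the pads outside $[N]$, so the invariance of $h$ gives the first claim. The other two follow from (5) and (R2).

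*Property 2.* The map $(w,w')\mapsto(w,w+w')$ is a change of coordinates. Thus (4) gives

$$r\big(\Lambda,(\varphi,g),(\varphi,g')\big)=r\big(\Lambda,(\varphi,g),(\varphi,g+g')\big).$$

Take $g'=g$ and note that $r((\varphi,0))=0$. This shows that repeating an item does not change $r$, so $r$ is a polymatroid on sets of items. Taking $\Lambda=\{(\varphi,g')\}$ then gives Property 2.

*Property 3.* By the definition of shares, the item and the pair can be interchanged in every list.

*Property 4.* By (4), the set $\psi[g;w]\cup\varphi[u]\cup\psi[g+u;w']$ is equivalent to

$$\psi[g;w]\cup\varphi[u]\cup\psi[u;w+w'].$$

After the change of pads used above, the last two sets depend on coordinates disjoint from $Z_J$ and $w$. By (R2), they do not change the mutual information with $Z_J$. So $(\psi,g)$ spans $(\varphi\wedge\psi,g)$. The change of coordinates $u\mapsto u+g$ exchanges the roles of $\varphi$ and $\psi$.

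*Property 5.* Let $z$ and $u$ be distinct coordinates, and put $S=\varphi[u]\cup\psi[z+u]$. The bits $u$ and $z+u$ are independent and fair. By Property 1 and the chain rule,

$$v(\varphi)+v(\psi)=I_h(z,u;S)=I_h(z;S)+I_h(u;S\mid z).$$

The first summand is $v(\varphi\wedge\psi)$. Given $z$, the set $S$ is equivalent to $\varphi[u]\cup\psi[u]$. By (R2), the second summand is therefore $v(\varphi\vee\psi)$. □

### A3.3 A Product Formula

For a tuple $G=(g_1,\dots,g_l)$ of public bits, let $\varphi\otimes G$ be the set of items $(\varphi,g_t)$. So far we have only used linear relations among the $g_t$. We now show that $r$ also respects nonlinear ones.

Let $G^n$ consist of $n$ copies of $G$ on disjoint coordinates. We need two standard facts, each for a fixed $\varepsilon>0$ and $n\to\infty$.

- **Compression** [6]. There are $\lceil n(H(G)+\varepsilon)\rceil$ Boolean functions of $G^n$ from which $G^n$ can be decoded with error probability $o(1)$.
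- **Linear extraction.** If $\varepsilon<H(G)$, there are $\mathbb F_2$-linear maps $A_n$ such that $A_nG^n$ is within total variation distance $o(1)$ of the uniform distribution on $\lfloor n(H(G)-\varepsilon)\rfloor$ bits. This is the leftover hash lemma [10] for random linear maps, applied to $G^n$ conditioned on being typical.

**Proposition 4.** *Let $\rho$ be a polymatroid on public bits with the following properties.*

- *(i) $\rho(G)$ depends only on the distribution of $G$.*
- *(ii) $\rho$ is additive over tuples that depend on disjoint coordinates.*
- *(iii) Any two bits span their sum.*
- *(iv) $\rho(G)\le H(G)$.*

*Put $c=\rho(z_1)$. Then $\rho(G)\ge cH(G)$ for all $G$. Equality holds for all $G$ if and only if*

- *(v) every tuple spans all Boolean functions of itself.*

*Proof.* For the inequality we may assume $0<\varepsilon<H(G)$. Let $k=\lfloor n(H(G)-\varepsilon)\rfloor$, and let $G^n$ depend on the first $N\ge k$ coordinates. Since $2^k$ divides $2^N$, we can alter $A_nG^n$ on a fraction $o(1)$ of $\{0,1\}^N$ to obtain an exactly uniform $k$-tuple $B$. The tuple $F=B+A_nG^n$ is zero with probability $1-o(1)$, so $H(F)=o(n)$. By (i)–(iv),

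$$kc=\rho(B)\le\rho(G^n)+\rho(F)\le n\rho(G)+o(n).$$

Let $n\to\infty$ and then $\varepsilon\to0$.

Equality for all $G$ clearly implies (v). Conversely, assume (v). For any public bit $g$ and a new coordinate $u$,

$$\rho(g)+c=\rho(g,u)=\rho(g+u,u)\le2c,$$

so $\rho(g)\le c$. Let $T$ be the compressed form of $G^n$, and let $F$ be the sum of $G^n$ and the tuple decoded from $T$. Again $H(F)=o(n)$. The tuple $G^n$ is a function of $(T,F)$, so

$$n\rho(G)\le\rho(T)+\rho(F)\le c\lceil n(H(G)+\varepsilon)\rceil+o(n).$$

Hence $\rho(G)\le cH(G)$. □

**Proposition 5.** *For every term $\varphi$ and every tuple $G$ of public bits,*

$$r(\varphi\otimes G)=v(\varphi)H(G).$$

*In particular, $\varphi\otimes G$ spans $(\varphi,g)$ whenever $g$ is a Boolean function of $G$.*

*Proof.* For every term $\varphi$, the polymatroid $G\mapsto r(\varphi\otimes G)$ satisfies (i)–(iv) by Proposition 3. Thus $r(\varphi\otimes G)\ge v(\varphi)H(G)$ always. We prove equality by induction on the term.

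For an atom the shares are observable, and $r(e_{a,i}\otimes G)=\mu_{\{a\}}(i)H(G)$.

Suppose that equality holds for $\varphi$ and $\psi$. Then both satisfy (v). By Property 3, so does $\varphi\vee\psi$, and Proposition 4 gives equality for $\varphi\vee\psi$.

By Property 4, each of $\varphi\otimes G$ and $\psi\otimes G$ spans $(\varphi\wedge\psi)\otimes G$. Inequality (1) and Properties 3 and 5 now give

$$r\big((\varphi\wedge\psi)\otimes G\big)\le\big(v(\varphi)+v(\psi)-v(\varphi\vee\psi)\big)H(G)=v(\varphi\wedge\psi)H(G).\qquad\square$$

### A3.4 Distributivity

Write $\varphi\le\psi$ if $(\psi,z_1)$ spans $(\varphi,z_1)$. Let $\mathcal L$ be the partially ordered set obtained by identifying equivalent terms. The function $v$ is strictly increasing on $\mathcal L$ and takes values in $[0,1]$.

By Property 3, $\varphi\vee\psi$ is the least upper bound of $\varphi$ and $\psi$. By Property 4, $\varphi\wedge\psi$ is a lower bound. If $\chi$ is another lower bound, then (1) and Property 5 give

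$$v\big(\chi\vee(\varphi\wedge\psi)\big)\le v(\varphi\wedge\psi),$$

so $\chi\le\varphi\wedge\psi$. Thus $\mathcal L$ is a lattice with operations $\vee$ and $\wedge$. It is an analogue of the lattice of positive primitive formulas of a module [16].

**Proposition 6.** *The lattice $\mathcal L$ is distributive.*

*Proof.* A lattice is distributive if it has no sublattice isomorphic to the pentagon or the diamond [3].

A pentagon contains elements $\varphi<\varphi'$ that have the same meet and the same join with a third element. Property 5 would give $v(\varphi)=v(\varphi')$, which is impossible.

A diamond consists of distinct elements $\varphi_1,\varphi_2,\varphi_3$, any two of which have the same meet $o$ and the same join $\tau$. Suppose that one exists. By Property 5, there is $c>0$ with

$$v(\varphi_i)=v(o)+c\quad(i=1,2,3),\qquad v(\tau)=v(o)+2c.$$

We first remove $o$ by conditioning. For a set of items $\Lambda$, put

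$$\bar r(\Lambda)=r(\Lambda\mid o\otimes Z_J),$$

where $J$ contains all coordinates on which $\Lambda$ depends. By additivity this does not depend on $J$, so $\bar r$ is a polymatroid.

For every term $\varphi$, the function $G\mapsto\bar r(\varphi\otimes G)$ inherits (ii)–(v) from $r$. It also satisfies (i), because by Proposition 5 a permutation of $\{0,1\}^N$ replaces $o\otimes Z_{[N]}$ by an equivalent set. Proposition 4 therefore gives

$$\bar r(\varphi\otimes G)=\big(v(\varphi\vee o)-v(o)\big)H(G).$$

Write $G_i$ for $\varphi_i\otimes G$, and $\bar I$ for $I_{\bar r}$. For $i\ne j$ we obtain

$$\bar r(G_i)=cH(G),\qquad\bar r(G_i,G_j)=\bar r(G_1,G_2,G_3)=2cH(G). \tag{6}$$

This has two consequences in $\bar r$.

- Any two of $G_1,G_2,G_3$ span the third.
- For $i\ne j$ and any tuples $G,G'$, we have $\bar I(G_i;G'_j)=0$. To see this, apply (6) to the tuple $(G,G')$ and use monotonicity.

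Up to the factor $c$, equation (6) describes a tensor product of entropy with $U_{2,3}$, which is the situation of [2]. For completeness we derive Ingleton's inequality [11] from it, along the lines of the common information argument of [8].

Let $X,Y,U,W$ be public bits. Put $T=(X,Y,U,W)$ and $\Lambda=X_1\cup Y_2$. By (6) and the independence just noted,

$$\bar r(\Lambda\mid U_1,U_2)=cH(X\mid U)+cH(Y\mid U).$$

Given $T_3$, the sets $Y_2$ and $U_2$ are equivalent to $Y_1$ and $U_1$, respectively. Hence

$$\bar r(\Lambda\mid U_1,U_2,T_3)=\bar r(X_1,Y_1\mid U_1,T_3)=cH(X,Y\mid U).$$

Subtracting gives $\bar I(T_3;\Lambda\mid U_1,U_2)=cI(X;Y\mid U)$. The same computation without $U$ gives

$$\bar I(T_3;\Lambda)=cI(X;Y). \tag{7}$$

Since $U_3\subseteq T_3$, we have $\bar I(T_3;U_1\mid U_3)\le\bar I(T_3;U_1)=0$. Also, $U_1\cup U_3$ is equivalent to $U_1\cup U_2$. The chain rule yields

$$\begin{aligned}\bar I(T_3;\Lambda)-\bar I(U_3;\Lambda)&=\bar I(T_3;\Lambda\mid U_3)\\&\le\bar I(T_3;U_1\mid U_3)+\bar I(T_3;\Lambda\mid U_1,U_3)\\&=cI(X;Y\mid U).\end{aligned} \tag{8}$$

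The same holds with $W$ in place of $U$. Finally,

$$\begin{aligned}\bar I(U_3;\Lambda)+\bar I(W_3;\Lambda)&=\bar I(U_3,W_3;\Lambda)+\bar I(U_3;W_3)-\bar I(U_3;W_3\mid\Lambda)\\&\le\bar I(T_3;\Lambda)+cI(U;W).\end{aligned} \tag{9}$$

Add (9) and the two instances of (8), substitute (7), and divide by $c$:

$$I(X;Y)\le I(X;Y\mid U)+I(X;Y\mid W)+I(U;W).$$

This inequality is false for entropy [13]. Take $U=z_1$, $W=z_2$, $X=\min(U,W)$ and $Y=\max(U,W)$. Given $U$, or given $W$, one of $X$ and $Y$ is constant, so the right side is zero. But $X$ and $Y$ are dependent. Hence $\mathcal L$ has no diamond. □

### A3.5 The Joint Distribution

*Proof.* (Theorem 3) Suppose first that all atoms of a term $\varphi$ belong to one context $C$. Then $\varphi[z_1]\cup\{z_1\}$ is observable. For fixed $x_C$, the shares determine $z_1$ if $\varphi$ is true, and are independent of $z_1$ otherwise. This is the defining property of the scheme of [1], and follows by induction on $\varphi$. Therefore

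$$v(\varphi)=\mu_C(\varphi\text{ is true}). \tag{10}$$

Now let $\varphi$ be any term, and let $b\in V$. By (10), the term $\bigvee_ie_{b,i}$ has value 1, so it is the greatest element of $\mathcal L$. Proposition 6 gives

$$\varphi=\bigvee_i(\varphi\wedge e_{b,i}).$$

For $j\ge2$, the meet of $\bigvee_{i<j}(\varphi\wedge e_{b,i})$ and $\varphi\wedge e_{b,j}$ lies below $\big(\bigvee_{i<j}e_{b,i}\big)\wedge e_{b,j}$, which has value 0 by (10). Repeated use of Property 5 gives

$$v(\varphi)=\sum_iv(\varphi\wedge e_{b,i}). \tag{11}$$

For a full assignment of labels $x=(x_a)_{a\in V}$, define

$$\nu(x)=v\Big(\bigwedge_{a\in V}e_{a,x_a}\Big)\ge0.$$

Let $C$ be a nonempty context. Sum out the labels outside $C$ one at a time using (11). By (10), the result is

$$v\Big(\bigwedge_{a\in C}e_{a,x_a}\Big)=\mu_C(x_C).$$

Thus $\nu$ is a probability distribution with all the required marginals, and the scheme is classical. □
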